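\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}\def\w{\mathbf w}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\T{\mathbb T}\def\E{\mathbb E}
\def\cA{\mathcal A}\def\cE{\mathcal E}\def\ee{\mathsf e}
\def\bxi{\boldsymbol\xi}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Sharp Length Threshold for Basis-Independent Lattice Sampling under LWE}
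\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lattice distribution depends only on the lattice, while an algorithm that samples from it works with a basis. We ask how short the samples can be if the algorithm runs in polynomial time, accepts every basis of Gram--Schmidt norm at most $1$, and has an output distribution that is nearly independent of the basis. Any output distribution is allowed. Assuming that Learning with Errors (LWE) with polynomial parameters is hard for polynomial-size circuits, we show that the threshold in dimension $d$ is $R_d=\sqrt{d\ln d}/(2\pi)$. Fix $0<\delta<1$. If the outputs are nonzero and of length at most $(1-\delta)R_d$ with probability $1-o(1)$, then some lattice has two admissible bases whose output distributions are at total variation distance $1-o(1)$. Thus no choice of distribution removes the factor $\sqrt{\ln d}$ from general-purpose trapdoor sampling. In the other direction, with no assumption, we give a non-Gaussian variant of Klein's algorithm that attains length $(1+\delta)R_d$ with high probability on every coset. Its output distributions for any two admissible bases are within $d^{-\delta/2+o(1)}$. For uniformly random cosets, this distance can be made negligible.
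\end{abstract}

\section{Introduction}
Short random points of a lattice, or of a lattice coset, are needed throughout cryptography and secure communication \cite{GPV,VKT}. They are usually drawn from a lattice Gaussian. George and Kashyap \cite{GK} took up the general problem, in which the weights of the points come from an arbitrary density $f$, and gave a Metropolis--Hastings algorithm for it. Their convergence bound is useful only for wide distributions, and Gaussian samplers also need a minimum width. This leads to a basic question. Can the freedom to choose $f$ be used to sample at scales where Gaussian samplers fail, and how far?

Whatever $f$ is, the resulting distribution does not depend on the basis given to the algorithm. This is also the property that cryptography needs, since there the basis is a secret key. We therefore take it as our only requirement on the distribution. Scale the basis so that its Gram--Schmidt vectors have length at most $1$, and put
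\begin{equation*}
R_d=\frac{\sqrt{d\ln d}}{2\pi}.
\end{equation*}
Babai's algorithm \cite{Babai} finds a point of length at most $\sqrt d/2$ in any coset. However, deterministic reduction of this kind leaks the basis, and such leaks have broken signature schemes \cite{NR,DN}. Gentry, Peikert and Vaikuntanathan \cite{GPV} showed that Klein's algorithm \cite{Klein} hides the basis at length $\sqrt d\,\omega(\sqrt{\ln d})$. Brakerski et al.\ \cite{BLPRS} obtained exact Gaussian samples of length $(\sqrt2+o(1))R_d$; see \cite{WL} for an MCMC approach. To our knowledge, this is the best length previously known for all bases and cosets. Finer analyses are available for signature schemes \cite{Prest,Weak,Robust}, and non-Gaussian samplers for gadget lattices \cite{LW}.

The limitations known to us concern a particular distribution or mechanism. Gaussian sampling at arbitrary widths is equivalent to the closest vector problem \cite{SD}, and there are length lower bounds for Lyubashevsky's signatures \cite{DFPS}. These leave open the possibility that some other distribution hides the basis at length $O(\sqrt d)$.

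We rule this out under the Learning with Errors (LWE) assumption, and we find the exact constant. A polynomial-time sampler that returns nonzero vectors shorter than $(1-\delta)R_d$ for all bases must, on some lattice, reveal through one output which of two bases it was given. This holds for random cosets and for the lattice itself. The idea is that a short vector has slightly non-uniform fractional parts in a random orthonormal frame. We construct bases containing a nearly orthonormal frame that looks random given the lattice. A basis-independent sample must then be non-uniform in that frame, but finding such a vector from that basis is as hard as LWE.

We also give an algorithm that attains length $(1+\delta)R_d$ on every coset, with polynomially small dependence on the basis. At this width its output can be far from the lattice Gaussian, so the usual comparison with that distribution is unavailable. We make each one-dimensional step have mean exactly zero, and compare two bases directly in the Fourier domain.

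\subsection{Organization of the Paper}
Section~\ref{sec:pre} sets up the model and quotes the results we use. Section~\ref{sec:alg} presents the algorithm. Theorem~\ref{thm:ach} bounds its dependence on the basis, and Proposition~\ref{prop:avg} treats random cosets. Section~\ref{sec:conv} proves our main result, the converse in Theorem~\ref{thm:conv}. Section~\ref{sec:disc} discusses consequences and scope. The appendix passes from real to rational bases.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
We write $\T=\R/\Z$, $\ee(t)=e^{2\pi it}$ and $\hat F(\w)=\int F(\x)\ee(\ip{\w}{\x})d\x$, and likewise for measures. The density of $\mathcal N(\B0,\sigma^2\B I)$, in any dimension, is $\rho_\sigma$. The norm $\norm\cdot$ is Euclidean for vectors and spectral for matrices. A quantity is \textit{negligible} if it is $d^{-\omega(1)}$, and an event is \textit{overwhelming} if it fails with negligible probability.

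We use two standard concentration bounds \cite{Ver}. A standard Gaussian matrix with at most $d$ rows and columns has norm at most $3\sqrt d$ with overwhelming probability. An $L$-Lipschitz function of a uniform point on the unit sphere of $\R^d$ deviates from its mean by more than $t$ with probability at most $2e^{-\Omega(dt^2/L^2)}$.

Let $\cA$ be the Banach algebra of functions $u(\x)=\sum_j\alpha_j\ee(\ip{\w_j}{\x})$, with distinct real frequencies $\w_j$, for which $\norm u_\cA=\sum_j|\alpha_j|$ is finite. We have $|u|\le\norm u_\cA$. If $\norm u_\cA\le1/2$, the power series of the logarithm gives $\norm{\ln(1+u)}_\cA\le2\norm u_\cA$.

\subsection{Lattice Distributions and Samplers}
Let $\B B=[\B b_1,\dots,\B b_d]$ be a basis of $\Lambda=\B B\Z^d$, with Gram--Schmidt vectors $\tilde{\B b}_i$. Its \textit{Gram--Schmidt norm} is $\max_i\norm{\tilde{\B b}_i}$, and we call $\B B$ \textit{good} if this is at most $1$. We write $\Lambda^*$ for the dual lattice and $\lambda_i(\Lambda)$ for the successive minima.

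A density $f$ induces the \textit{lattice distribution} $P_{\Lambda+\B c}(\x)\propto f(\x)$ on a coset $\Lambda+\B c$. For $f=\rho_\sigma$ this is the lattice Gaussian $D_{\Lambda+\B c,\sigma}$. An algorithm is given the coset as $\B c=\B{Bt}$ with $\B t\in[0,1)^d$, and reads as many digits of $\B t$ as it needs. Our converse applies to the following generous model, in which the algorithm may choose among many cosets.

\begin{definition}\label{def:sampler}
A \textit{sampler} is a randomized algorithm that receives a good rational basis $\B B$ and runs in time polynomial in its bit length. It has access to $\B t_0=\B0$ and to independent uniform $\B t_1,\B t_2,\ldots\in[0,1)^d$, of which it may use the first polynomially many. It returns an index $j$ and a vector $\z\in\Z^d$. Its output is $\x=\B B(\B t_j+\z)$, whose distribution is denoted by $\mu_{\B B}$.
\end{definition}

Always taking $j=0$ is sampling from the lattice, as in \cite{GK}. Always taking $j=1$ is sampling from a random coset, as in hash-and-sign signatures. In either case, an exact algorithm for a lattice distribution has the same $\mu_{\B B}$ for all good bases of $\Lambda$.

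\subsection{Distance between probability distributions}
We write $\norm{\mu-\nu}_{TV}=\sup_A|\mu(A)-\nu(A)|$ for the total variation distance and $\KL(\mu\|\nu)$ for the relative entropy. Pinsker's inequality states that $2\norm{\mu-\nu}_{TV}^2\le\KL(\mu\|\nu)$.

\subsection{Random lattices and LWE}
A \textit{Haar lattice} of a given determinant is drawn from the $\mathrm{SL}_d(\R)$-invariant probability measure on such lattices. Its dual is again a Haar lattice. An $m$-tuple of lattice vectors is \textit{primitive} if it extends to a basis.

\begin{theorem}\label{thm:siegel}
(Mean value formulas \cite{Siegel,MR}). Let $\Lambda_0\subset\R^d$ be a Haar lattice of determinant $\Delta$, and let $1\le m<d$. For measurable $F\ge0$ on $\R^d$ and $\R^{d\times m}$ respectively,
\begin{align*}
\E\sum_{\B v\in\Lambda_0\setminus\{\B0\}}F(\B v)&=\frac1\Delta\int F,\\
\E\sum_{\B S\text{ primitive in }\Lambda_0}F(\B S)&=\frac{\Delta^{-m}}{\zeta(d)\cdots\zeta(d-m+1)}\int F.
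\end{align*}
\end{theorem}

\begin{theorem}\label{thm:transf}
(\cite{Ban} and Lemma 7.1 in \cite{MG}). A lattice $\Gamma$ of rank $n$ satisfies $\lambda_n(\Gamma)\lambda_1(\Gamma^*)\le n$. It has a basis of Gram--Schmidt norm at most $\lambda_n(\Gamma)$ whose vectors have length at most $\sqrt n\,\lambda_n(\Gamma)$.
\end{theorem}

\begin{assumption}[LWE]\label{as:lwe}
Fix any integer $C\ge1$. For each $k$, let $q$ be the least prime exceeding $k^{C+1}$, and let $\B s\in\Z_q^k$ be uniform. Consider polynomially many samples $(\B a,\ip{\B a}{\B s}/q+e)\in\Z_q^k\times\T$, with independent uniform $\B a$ and $e\sim\mathcal N(0,k^{-2C})$. No circuit family of size polynomial in $k$ distinguishes them from uniform samples with advantage non-negligible in $k$.
\end{assumption}

This is Regev's problem \cite{Regev} with polynomial modulus and inverse-polynomial noise.

\section{Mean-Preserving Nearest-Plane Sampling (MPNP)}\label{sec:alg}
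In this section $\sigma$ exceeds a large absolute constant $\sigma_0$, and constants in $O(\cdot)$ are absolute. Put
\begin{equation*}
a=2\pi^2\sigma^2,\qquad\epsilon=e^{-a},\qquad\rho=\rho_\sigma,
\end{equation*}
so that $\hat\rho(t)=e^{-at^2}$. For $0<h\le1$, define the periodization
\begin{equation}\label{eq:per}
\Pi F(x)=h\sum_{k\in\Z}F(x+kh)=\sum_{k\in\Z}\hat F(k/h)\,\ee(-kx/h).
\end{equation}

Klein's algorithm draws each Gram--Schmidt coordinate from a Gaussian restricted to a coset of $h\Z$. We replace the Gaussian by a kernel that has mass one and mean zero on every such coset. Let $S(x)=\sin(x/\sigma^2)$, and let the $h$-periodic functions $\phi_0,\phi_1$ solve
\begin{equation}\label{eq:sys}
\begin{bmatrix}\Pi\rho&\Pi(S\rho)\\\Pi(x\rho)&\Pi(xS\rho)\end{bmatrix}
\begin{bmatrix}\phi_0\\\phi_1\end{bmatrix}=\begin{bmatrix}1\\0\end{bmatrix}.
\end{equation}
The kernel is $g_h=\rho\,(\phi_0+\phi_1S)$.

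\begin{lemma}\label{lem:kernel}
The system (\ref{eq:sys}) has a unique solution, and $g_h=\rho\,(1+u_h)$ with $\norm{u_h}_\cA\le\kappa$, where $\kappa=O(a\epsilon)$ does not depend on $h$. Thus $g_h>0$. Moreover, $\Pi g_h=1$, and for all $k\in\Z$,
\begin{equation}\label{eq:SF}
\hat g_h(k/h)=\mathbf 1\{k=0\},\qquad\hat g_h'(k/h)=0.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Expand the matrix in (\ref{eq:sys}) using (\ref{eq:per}). Its constant term is $\mathrm{diag}(1,e^{-1/(2\sigma^2)})$. Multiplication by $S$ shifts frequencies by $\pm\pi/a$, and $\widehat{xF}=\hat F'/(2\pi i)$. Hence, for $|t|\ge1$, all four Fourier transforms are $O(a|t|e^{-(a-2\pi)|t|})$. The non-constant part of each entry therefore has $\cA$-norm $O(a\epsilon)$.

Cramer's rule in $\cA$ now gives $\norm{\phi_0-1}_\cA+\norm{\phi_1}_\cA=O(a\epsilon)$. Since $\norm S_\cA=1$, this bounds $u_h$. Periodic factors pass through $\Pi$, so (\ref{eq:sys}) says that $\Pi g_h=1$ and $\Pi(xg_h)=0$. Taking Fourier coefficients gives (\ref{eq:SF}).
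\end{IEEEproof}

The conditions (\ref{eq:SF}) are those of Strang and Fix \cite{SF} in approximation theory. The resulting method is Algorithm~\ref{alg}.

\begin{algorithm}
\caption{MPNP Algorithm}\label{alg}
\KwIn{Good basis $\B B$, vector $\B c$, width $\sigma$}
\KwOut{A point of $\Lambda+\B c$}
$\x\leftarrow\B c$\;
\For{$i=d,d-1,\ldots,1$}{
$h_i\leftarrow\norm{\tilde{\B b}_i}$ and $y\leftarrow\ip{\x}{\tilde{\B b}_i}/h_i$\;
Draw $k\in\Z$ with probability $h_i\,g_{h_i}(y+kh_i)$\;
$\x\leftarrow\x+k\B b_i$\;
}
Output $\x$\;
\end{algorithm}

The series (\ref{eq:per}) converge at a Gaussian rate, and each draw can be made by rejection from a one-dimensional lattice Gaussian. So the algorithm can be implemented in polynomial time with total variation error $2^{-d}$. We analyze the exact version.

Write $x_i=\ip{\x}{\tilde{\B b}_i}/h_i$ for the Gram--Schmidt coordinates. Step $i$ fixes $x_i$, and later steps do not change it. The output distribution on $\Lambda+\B c$ is therefore $K_{\B B,\B c}(\x)=\det(\Lambda)f_{\B B}(\x)$, where
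\begin{equation}\label{eq:law}
\begin{split}
f_{\B B}(\x)&=\prod_ig_{h_i}(x_i)=\rho(\x)L_{\B B}(\x),\\
L_{\B B}(\x)&=\prod_i\bigl(1+u_{h_i}(x_i)\bigr).
\end{split}
\end{equation}

This distribution need not be close to $D_{\Lambda+\B c,\sigma}$. Take $\B c=\B0$, $\B b_i=\B e_i$ for $i<d$, and $\B b_d=(\frac12,\dots,\frac12)$. Suppose $\epsilon\to0$ and $d\epsilon\to\infty$. The first draw puts the output in $\Z^d+\B b_d$ with probability $\frac12+o(1)$. The lattice Gaussian gives this set mass at most $(1-4\epsilon+O(\epsilon^2))^d\to0$.

\subsection{Basis independence of Algorithm~\ref{alg}}
\begin{theorem}\label{thm:ach}
Let $\sigma\ge\sigma_0$, and let $\B B,\B B'$ be good bases of the same lattice. For every $\B c\in\R^d$, the distributions $K=K_{\B B,\B c}$ and $K'=K_{\B B',\B c}$ satisfy
\begin{equation*}
\KL(K\|K')+\KL(K'\|K)=O\bigl(\sigma^{20}\,d\,e^{-4\pi^2\sigma^2}\bigr).
\end{equation*}
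\end{theorem}

We will show that $\hat K$ is determined by the coset, up to an error that does not grow with $d$. The reason is that a coordinate creates error only in proportion to the Fourier mass it removes. Put $\eta=1/a$ and
\begin{equation*}
\gamma(t)=e^{-at^2}\mathbf 1\{|t|<1-\eta\}.
\end{equation*}

\begin{lemma}\label{lem:1d}
There is $\theta=O(a^3\epsilon)$ with the following property. Let $P$ be a coset of $h^{-1}\Z$ with $0<h\le1$, let $t$ be an element of $P$ of least modulus, and put $r=\min(t^2,1)$. Then, for every $a'\ge9\ln a$,
\begin{align}
\sum_{\xi\in P}|\hat g_h(\xi)-\gamma(\xi)|&\le\theta r,\label{eq:err}\\
\sum_{\xi\in P,\ |\xi|<1-\eta}e^{-a'\xi^2}&\le1-r/2.\label{eq:loss}
\end{align}
\end{lemma}
\begin{IEEEproof}
The function $\psi=\hat g_h-\hat\rho$ is a combination of translates of $\hat\rho$, with coefficients of total modulus at most $\kappa$. On a set with spacing at least $1$, the sum of $\hat\rho$ is $O(1)$ and that of $|\hat\rho''|$ is $O(a)$. So, on such a set, $|\psi|$ sums to $O(a\epsilon)$ and $|\psi''|$ to $O(a^2\epsilon)$. Over those of its points with modulus at least $1-\eta$, the sum of $\hat\rho$ is $O(\epsilon)$ and that of $|\hat\rho''|$ is $O(a^2\epsilon)$.

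It follows that the left side of (\ref{eq:err}) is always $O(a\epsilon)$. This suffices when $|t|\ge\eta$, since then $r\ge a^{-2}$. When $|t|<\eta$, the left side equals $|\psi(t)|+\sum_{k\ne0}|\hat g_h(t+k/h)|$. By (\ref{eq:SF}), each function here has a double zero at $t=0$. Taylor's formula with integral remainder bounds the sum by
\begin{equation*}
\frac{t^2}2\sup_{|y|\le\eta}\Bigl(\sum_k|\psi''(y+\tfrac kh)|+\sum_{k\ne0}|\hat\rho''(y+\tfrac kh)|\Bigr),
\end{equation*}
which is $O(a^2\epsilon)\,r$. This proves (\ref{eq:err}).

The sum in (\ref{eq:loss}) has at most two terms, and we may assume that it is nonempty. Then $t$ contributes $e^{-a'r}$, with $r\le(1-\eta)^2$. Note that $e^{-a'/4}\le\eta^2/2$ for large $a$. Thus $e^{-a'r}\le1-r$ holds at both ends of $[0,(1-\eta)^2]$, and by convexity it holds throughout. A second term can occur only if $|t|>\eta$. It has $|\xi|\ge1/2$, so it contributes at most $\eta^2/2\le r/2$.
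\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
Fix $\w\in\R^d$. A vector $\bxi$ lies in $\w+\Lambda^*$ if and only if $\ip{\bxi-\w}{\B b_i}\in\Z$ for all $i$. Now $\ip{\bxi}{\B b_i}$ is $h_i\xi_i$ plus a linear function of $\xi_1,\dots,\xi_{i-1}$. So the points of $\w+\Lambda^*$ are the leaves of a tree in which, given $\xi_1,\dots,\xi_{i-1}$, the coordinate $\xi_i$ ranges over a coset of $h_i^{-1}\Z$.

For large $a$ we have $\theta\le1/2$, and we may take $a'=a$ in Lemma~\ref{lem:1d}. Then $|\hat g_{h_i}|$ sums to at most $1$ over the children of any node. We claim that
\begin{equation}\label{eq:tree}
\sum_{\bxi\in\w+\Lambda^*}\Bigl|\prod_i\hat g_{h_i}(\xi_i)-\prod_i\gamma(\xi_i)\Bigr|\le2\theta.
\end{equation}
We prove this for every subtree, by induction on its height. Height zero is trivial. For the step, split off the first factor using $|XX'-YY'|\le|X-Y||X'|+|Y||X'-Y'|$. The sum is then at most
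\begin{equation*}
\theta r\cdot1+(1-r/2)\cdot2\theta=2\theta,
\end{equation*}
by (\ref{eq:err}), (\ref{eq:loss}) and the induction hypothesis.

The product $\prod_i\gamma(\xi_i)$ is $e^{-a\norm{\bxi}^2}$ restricted to a cube $Q$, which depends on the basis. We replace $Q$ by its inscribed ball. With $a'=9\ln a$ and all sums over $\w+\Lambda^*$,
\begin{equation*}
\begin{split}
\sum_{\bxi\in Q,\ \norm{\bxi}\ge1-\eta}e^{-a\norm{\bxi}^2}
&\le e^{-(a-a')(1-\eta)^2}\sum_{\bxi\in Q}e^{-a'\norm{\bxi}^2}\\
&\stackrel{(a)}\le e^2a^9\epsilon,
\end{split}
\end{equation*}
where $(a)$ uses (\ref{eq:loss}) at each level of the tree.

The function $f_{\B B}$ is continuous with Gaussian decay, and we have seen that $\hat f_{\B B}$ is summable on $\w+\Lambda^*$. Poisson summation and the two estimates above give
\begin{equation*}
\begin{split}
\hat K(\w)&=\sum_{\B v\in\Lambda^*}\hat f_{\B B}(\w-\B v)\,\ee(\ip{\B v}{\B c})\\
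&=\sum_{\substack{\B v\in\Lambda^*\\\norm{\w-\B v}<1-\eta}}e^{-a\norm{\w-\B v}^2}\ee(\ip{\B v}{\B c})+O(a^9\epsilon).
\end{split}
\end{equation*}
The last sum does not involve the basis. Hence $\sup|\hat K-\hat K'|=O(a^9\epsilon)$. Finally,
\begin{equation*}
\begin{split}
\KL&(K\|K')+\KL(K'\|K)\\
&\stackrel{(b)}=\sum_{\x}\bigl(K(\x)-K'(\x)\bigr)\ln\frac{L_{\B B}(\x)}{L_{\B B'}(\x)}\\
&\le\norm{\ln L_{\B B}-\ln L_{\B B'}}_\cA\,\sup|\hat K-\hat K'|\\
&\stackrel{(c)}\le4d\kappa\cdot O(a^9\epsilon)=O(a^{10}d\epsilon^2),
\end{split}
\end{equation*}
where $(b)$ follows from (\ref{eq:law}) and $(c)$ from Lemma~\ref{lem:kernel}.
\end{IEEEproof}

\begin{corollary}\label{cor:ach}
Fix $0<\delta<1$ and let $\sigma^2=(1+\delta)\ln d/(4\pi^2)$. For every good basis and every coset, Algorithm~\ref{alg} returns a vector with $0<\norm\x\le(1+\delta)R_d$, except with probability exponentially small in $d$. Its output distributions for two good bases of the same lattice are within total variation distance $d^{-\delta/2+o(1)}$.
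\end{corollary}
\begin{IEEEproof}
The distance bound follows from Theorem~\ref{thm:ach} and Pinsker's inequality. Put $s=1+\delta$, and note that $\rho(x)e^{(1-1/s)x^2/(2\sigma^2)}=\sqrt s\,\rho_{\sigma\sqrt s}(x)$. By (\ref{eq:per}), the conditional mean of $e^{(1-1/s)x_i^2/(2\sigma^2)}$ at step $i$ is at most $(1+O(a\epsilon))\sqrt s$. Markov's inequality gives
\begin{equation*}
\mathbb P\bigl(\norm\x^2>s\sigma^2d\bigr)\le\bigl((1+o(1))\,se^{1-s}\bigr)^{d/2}.
\end{equation*}
Here $se^{1-s}<1$ and $s\sigma^2d=(1+\delta)^2R_d^2$. Also, by (\ref{eq:law}), no single point has probability above $\sigma^{-d}$.
\end{IEEEproof}

\subsection{Effect of a random coset}
For a random coset, a rejection step makes the dependence on the basis negligible. The step is a truncated form of the one in \cite{BLPRS}, and related average-case arguments appear in \cite{Weak,Robust,DDRT}. We include it to show that the converse is also tight when negligible error is required.

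\begin{prop}\label{prop:avg}
Let $\sigma$ be as in Corollary~\ref{cor:ach}. Run Algorithm~\ref{alg} up to $d$ times, accepting its output $\x$ with probability $\min\{1,1/(2L_{\B B}(\x))\}$, and return the last output if none is accepted. For every good basis and a uniformly random coset, the expected total variation distance from $D_{\Lambda+\B c,\sigma}$ is negligible. The length bound of Corollary~\ref{cor:ach} continues to hold.
\end{prop}
\begin{IEEEproof}
Let $\mathcal B=\{\x:|\ln L_{\B B}(\x)|>\ln2\}$. Under either of the densities $\rho$ and $f_{\B B}$, the terms $\ln(1+u_{h_i}(x_i))$ are independent and bounded by $2\kappa$. Their means are $O(\kappa^2)$, since $\int\rho u_h=0$. As $d\kappa^2\le d^{-\delta+o(1)}$, Hoeffding's inequality shows that both densities give $\mathcal B$ negligible mass.

Let $K=K_{\B B,\B c}$, and let $\nu$ be the measure $\det(\Lambda)\rho$ on $\Lambda+\B c$. Averaging over the coset turns sums into integrals, so $K(\mathcal B)$ and $\nu(\mathcal B)$ have negligible means. We may thus assume $K(\mathcal B)\le1/2$, which gives $\nu(\mathcal B^c)\ge1/4$.

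A run produces and accepts $\x$ with probability $\min\{K(\x),\nu(\x)/2\}$, which equals $\nu(\x)/2$ outside $\mathcal B$. So a run succeeds with probability at least $1/8$, and the distribution of an accepted output is within $4\nu(\mathcal B)$ of $D_{\Lambda+\B c,\sigma}$. The length bound follows from a union bound over the runs.
\end{IEEEproof}

\section{A Converse for All Distributions}\label{sec:conv}
\begin{theorem}\label{thm:conv}
Suppose Assumption~\ref{as:lwe} holds, and fix $0<\delta<1$. Consider a sampler such that, for every good rational basis $\B B$ in dimension $d$,
\begin{equation*}
\mu_{\B B}\bigl\{\x:0<\norm\x\le(1-\delta)R_d\bigr\}\ge p_d.
\end{equation*}
Then, for all large $d$, there are good rational bases $\B B_1,\B B_2$ of one lattice with
\begin{equation*}
\norm{\mu_{\B B_1}-\mu_{\B B_2}}_{TV}\ge p_d-d^{-\omega(1)}.
\end{equation*}
Both bases have polynomial bit length and Gram--Schmidt norm at least $1-3/d$. A polynomial-size circuit, depending on the bases, distinguishes the two distributions from one sample with advantage at least $p_d-d^{-\omega(1)}$.
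\end{theorem}

The proof uses three existing devices: Ajtai's nearly orthogonal sets of long lattice vectors \cite{Ajtai}, the cosine averages of Aharonov and Regev \cite{AR}, and the lossy form of LWE \cite{GKPV}. Throughout, $d$ is large and
\begin{equation*}
m=\lfloor d/2\rfloor,\quad n=d-m,\quad\tau=d^{-2},\quad\beta=d^{-1/2+\delta/4}.
\end{equation*}
For $\y$ in $\R^m$ or $\T^m$, define
\begin{equation*}
\bias(\y)=\frac1m\sum_{i=1}^m\cos(2\pi y_i).
\end{equation*}
This function is $(2\pi/\sqrt m)$-Lipschitz, so moving $\y$ a distance at most $1$ changes it by $o(\beta)$.

\subsection{Short vectors are biased in a random frame}
A \textit{frame} is a $d\times m$ matrix $\B U$ with orthonormal columns. Let $\cE=\{\x:0<\norm\x\le(1-\delta)R_d\}$. Let $\cE_{\B U}$ be the set of $\x\in\cE$ with
\begin{equation*}
\norm{\B U^T\x}\le0.8\norm\x,\qquad\bias(\B U^T\x)\ge4\beta.
\end{equation*}
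Let $\cE^+_{\B U}$ be the larger set of $\x$ with $0<\norm\x\le R_d$ and
\begin{equation*}
\norm{\B U^T\x}\le0.9\norm\x,\qquad\bias(\B U^T\x)\ge3\beta.
\end{equation*}

\begin{lemma}\label{lem:sphere}
For a uniformly random frame $\B U$, the probability that $\x\notin\cE_{\B U}$ is negligible, uniformly in $\x\in\cE$.
\end{lemma}
\begin{IEEEproof}
The vector $\B U^T\x/\norm\x$ is distributed as the first $m$ coordinates of a uniform point $\boldsymbol\omega$ on the unit sphere. Its norm is $1$-Lipschitz in $\boldsymbol\omega$ and has mean at most $1/\sqrt2$. So the first condition is overwhelming.

Put $s=2\pi\norm\x$ and $\nu=d/2-1$. Let $j_1,j_2,\dots$ be the positive zeros of the Bessel function $J_\nu$. They satisfy $j_l>\nu$ and $\sum_lj_l^{-2}=1/(2d)$. Poisson's integral and the product formula for $J_\nu$ \cite[Chs.~3 and 15]{Watson} give
\begin{equation*}
\begin{split}
\E\bias(\B U^T\x)&=\E\cos(s\omega_1)=\prod_l(1-s^2/j_l^2)\\
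&\stackrel{(a)}=e^{-(1+o(1))s^2/(2d)}\\
&\ge d^{-(1-\delta)^2/2-o(1)}\ge5\beta,
\end{split}
\end{equation*}
where $(a)$ holds because $s\le\sqrt{d\ln d}=o(\nu)$. The bias is $O(\sqrt{\ln d})$-Lipschitz in $\boldsymbol\omega$. It therefore falls below $4\beta$ with probability at most $2e^{-\Omega(d^{\delta/2}/\ln d)}$.
\end{IEEEproof}

\subsection{Biased vectors are hard to find}
\begin{lemma}\label{lem:lwe}
Suppose Assumption~\ref{as:lwe} holds, and let $N$ be polynomial in $d$. Let $\B Y\in\T^{m\times n}$ and $\y_1,\dots,\y_N\in\T^m$ be independent and uniform, and let $\y_0=\B0$. Given these, a polynomial-size circuit has negligible probability of finding $(j,\w)\ne(0,\B0)$ with
\begin{equation*}
\w\in\Z^n,\qquad\norm\w\le d^7,\qquad\bias(\y_j+\B Y\w)\ge2\beta.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
In Assumption~\ref{as:lwe}, take $k=\lceil d^{\delta/4}\rceil$ and $C=\lceil32/\delta\rceil$. Then $k^{-C}\le d^{-8}$, $q>d^7$, and $d$ is polynomial in $k$. Let $\B A\in\Z_q^{k\times n}$ and $\B H\in\Z_q^{m\times k}$ be uniform, and let $\B E$ have independent $\mathcal N(0,k^{-2C})$ entries. A hybrid argument over the rows shows that $(\B A,\B{HA}/q+\B E)$ is indistinguishable from $(\B A,\B Y)$ with $\B Y$ uniform and independent of $\B A$.

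Consider the following test on a pair $(\B A,\B Y)$. It draws the $\y_j$ and runs the circuit on $\B Y$, without showing it $\B A$. It computes $\bias(\y_j+\B Y\w)$ to within $\beta/2$. It accepts if the result is at least $3\beta/2$, $\norm\w\le d^7$, and $(j,\B A\w\bmod q)\ne(0,\B0)$.

Suppose $\B Y$ is uniform. Then $\w$ is independent of $\B A$. If $0<\norm\w\le d^7$, we have $\B A\w\equiv\B0$ with probability $q^{-k}$. So the acceptance probability is at least the success probability of the circuit minus $q^{-k}$.

Suppose instead that $\B Y=\B{HA}/q+\B E$. With overwhelming probability $\norm{\B E}\le d^{-7}$. Acceptance then implies that $\bias(\y_j+\B{Hr}/q)\ge\beta/2$ for some $(j,\B r)\ne(0,\B0)$ with $\B r\in\Z_q^k$. For each fixed such pair, the coordinates of $\y_j+\B{Hr}/q$ are independent and uniform on $\T$ or on $q^{-1}\Z/\Z$. Their cosines have mean zero. By Hoeffding's inequality, such a pair exists with probability at most
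\begin{equation*}
(N+1)\,q^k\,e^{-m\beta^2/8}.
\end{equation*}
This is negligible, since $m\beta^2\ge d^{\delta/2}/3$ and $k\ln q=O(d^{\delta/4}\ln d)$. Comparing the two cases proves the lemma.
\end{IEEEproof}

\subsection{A basis with a hidden frame}
We generate a random real basis in three steps.
\begin{enumerate}
\item Draw a uniform frame $\B U$ and a standard Gaussian $d\times m$ matrix $\B G$. Put $\B S=(1-1/d)\B U+\tau\B G$. Let $W$ be its column space, and write $\det\B S=\sqrt{\det(\B S^T\B S)}$.
\item Draw a Haar lattice $\Gamma$ in $W^\perp$ of determinant $\tau^d/\det\B S$. Choose, measurably, a basis $\B T\in\R^{d\times n}$ of $\Gamma$ as in Theorem~\ref{thm:transf}.
\item Draw $\B M$ uniformly from $[0,1)^{m\times n}$, and set
\begin{equation}\label{eq:basis}
\B B=[\,\B S,\ \B{SM}+\B T\,],\qquad\Lambda=\B B\Z^d.
\end{equation}
\end{enumerate}
Thus $\det\Lambda=\tau^d$. Put $\ell=(\det\Gamma)^{1/n}$. We call $(\B U,\B S,\Gamma)$ \textit{typical} if $\norm{\B G}\le3\sqrt d$, $\lambda_1(\Gamma)\ge\ell$ and $\lambda_1(\Gamma^*)\ge1/\ell$. By Theorem~\ref{thm:siegel}, each of the last two conditions fails with probability at most the volume of the unit ball of $\R^n$. So being typical is overwhelming.

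In the typical case $\norm{\B S-\B U}\le2/d$, and the singular values of $\B S$ lie in $[1-2/d,\,1-1/(2d)]$. Hence $\tau^2\le\ell\le2\tau$. Theorem~\ref{thm:transf} gives
\begin{equation}\label{eq:minima}
\lambda_n(\Gamma)\le2/d,\qquad\lambda_n(\Gamma^*)\le d^5,
\end{equation}
so the columns of $\B T$ have length at most $1$. The Gram--Schmidt vectors of $\B B$ are those of $\B S$ followed by those of $\B T$. The Gram--Schmidt norm of $\B B$ thus lies in $[1-2/d,\,1-1/(2d)]$. Also $\norm{\B B}\le d$, which gives $\norm{\B B^{-1}}\le d^d\tau^{-d}\le2^{d^2}$.

We next show that $\Lambda$ says little about $\B U$. Define
\begin{equation*}
\fl(\Lambda)=\sum_{\B v\in\Lambda^*\setminus\{\B0\}}e^{-2\pi^2\tau^2\norm{\B v}^2},
\end{equation*}
and call $\Lambda$ \textit{flat} if $\fl(\Lambda)\le2^{-d}$.

\begin{lemma}\label{lem:hide}
The lattice in (\ref{eq:basis}) is flat with overwhelming probability. Let $\Lambda_0$ be a Haar lattice of determinant $\tau^d$, independent of $\B U$. Then every measurable $\Phi\ge0$ that vanishes on non-flat lattices satisfies
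\begin{equation*}
\E\,\Phi(\Lambda,\B U)\le2\,\E\,\Phi(\Lambda_0,\B U).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Condition on $\B S$, and write $\B v=\B v_1+\B v_2$ with $\B v_1\in W$ and $\B v_2\in W^\perp$. Then $\B v\in\Lambda^*$ if and only if
\begin{equation*}
\B k:=\B S^T\B v_1\in\Z^m\quad\text{and}\quad\B T^T\B v_2\in\Z^n-\B M^T\B k.
\end{equation*}
For fixed $\B k\ne\B0$, the vector $\B v_2$ ranges over a uniformly random coset of $\Gamma^*$. The sum of $e^{-2\pi^2\tau^2\norm{\B v_2}^2}$ then has mean $\det(\Gamma)(2\pi\tau^2)^{-n/2}$. For $\B k=\B0$, it ranges over $\Gamma^*\setminus\{\B0\}$, and Theorem~\ref{thm:siegel} gives the same mean. Poisson summation over $\B v_1\in(\B S\Z^m)^*$ now yields
\begin{equation*}
\E[\fl(\Lambda)\mid\B S]=(2\pi)^{-d/2}\sum_{\z\in\Z^m}e^{-\norm{\B S\z}^2/(2\tau^2)}.
\end{equation*}
The last sum is at most $2$ when $\norm{\B G}\le3\sqrt d$. Since $\sqrt{2\pi}>2$, Markov's inequality proves the first claim.

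For any $\B S$ of full rank, let $\Lambda_{\B S}$ be the lattice produced by steps 2 and 3. It has a description that does not use the inner product. Take a Haar lattice in $\R^d/W$, scaled so that $\det\Lambda_{\B S}=\tau^d$, and lift it uniformly to $\R^d/\B S\Z^m$. Hence $g\Lambda_{\B S}$ has the same distribution as $\Lambda_{g\B S}$ for every $g\in\mathrm{SL}_d(\R)$.

Since $m<d$, this group acts transitively on pairs consisting of a lattice of determinant $\tau^d$ and a primitive $m$-tuple in it. We claim that, for measurable $F\ge0$ on such pairs,
\begin{equation}\label{eq:unfold}
\int\E F(\Lambda_{\B S},\B S)\,d\B S=c_d\,\tau^{dm}\,\E\sum_{\B S\text{ primitive}}F(\Lambda_0,\B S),
\end{equation}
where $c_d=\zeta(d)\cdots\zeta(n+1)=1+o(1)$. Indeed, both sides define invariant measures. By Theorem~\ref{thm:siegel}, they agree when $F$ depends only on $\B S$. In particular, both are locally finite. An invariant Radon measure on a homogeneous space is unique up to a scalar, so they are equal.

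Apply (\ref{eq:unfold}) to
\begin{equation*}
F(\Lambda,\B S)=\E_{\B U}\Bigl[\Phi(\Lambda,\B U)\prod_{i=1}^m\rho_\tau\bigl(\B s_i-(1-\tfrac1d)\B u_i\bigr)\Bigr],
\end{equation*}
where $\B s_i$ and $\B u_i$ are the columns. The left side is $\E\,\Phi(\Lambda,\B U)$. On the right, extend the sum to all $m$-tuples. Poisson summation gives $\tau^d\sum_{\B s\in\Lambda_0}\rho_\tau(\B s-\B u)\le1+\fl(\Lambda_0)$ for every $\B u$. So the right side is at most $c_d(1+2^{-d})^m\,\E\,\Phi(\Lambda_0,\B U)$.
\end{IEEEproof}

A sampler takes rational input, so we must round two bases in such a way that they still generate one lattice. Let $\rd(\B B)$ be obtained by rounding each entry of $(\B I+2^{-d}\B G')\B B$ to the nearest multiple of $2^{-2d^2}$. Here $\B G'$ is a fresh standard Gaussian matrix. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:round}
Let $\B B,\B B'$ be real bases of one lattice whose inverses have norm at most $2^{d^2}$. With overwhelming probability, $\rd(\B B)=(\B I+\boldsymbol\Delta)\B B$ with $\norm{\boldsymbol\Delta}\le2^{-d/2}$. Moreover, $\rd(\B B)$ and $\rd(\B B')$ can be coupled so that they generate the same lattice with overwhelming probability.
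\end{lemma}

\subsection{Proof of Theorem~\ref{thm:conv}}
\begin{IEEEproof}
Generate $\B U,\B B,\Lambda$ as above. Draw $\B B'$ afresh from the conditional distribution of $\B B$ given $\Lambda$. Then $\B B'$ is a basis of $\Lambda$ with the same distribution as $\B B$, and it is independent of $\B U$ given $\Lambda$.

Let $\B B_1=\rd(\B B)$ and $\B B_2=\rd(\B B')$, coupled as in Lemma~\ref{lem:round} whenever it applies. Multiplication by $\B I+\boldsymbol\Delta$ scales each Gram--Schmidt length by a factor within $1\pm\norm{\boldsymbol\Delta}$. So, with overwhelming probability, $\B B_1$ and $\B B_2$ are good bases of one lattice, with the stated bit lengths and Gram--Schmidt norms. For a matrix that is not a good basis, we let $\mu$ be the point mass at $\B0$.

\textit{The output from $\B B_2$ is biased}: Define $\Phi(\Lambda,\B U)$ to be zero if $\Lambda$ is not flat. Otherwise, let it be the mean of $\mu_{\B B_2}(\cE\setminus\cE_{\B U})$ over the distribution of $\B B_2$ given $\Lambda$. For a fixed lattice and an independent uniform frame, Lemma~\ref{lem:sphere} and Fubini's theorem show that $\Phi$ has negligible mean, uniformly in the lattice. Lemma~\ref{lem:hide} then gives
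\begin{equation}\label{eq:one}
\E\,\mu_{\B B_2}(\cE\setminus\cE_{\B U})=d^{-\omega(1)}.
\end{equation}

\textit{The output from $\B B_1$ is not biased}: We claim that
\begin{equation}\label{eq:two}
\E\,\mu_{\B B_1}(\cE^+_{\B U})=d^{-\omega(1)}.
\end{equation}
Otherwise, for infinitely many $d$, we can fix a typical $(\B U,\B S,\Gamma)$ for which the conditional mean is at least inverse-polynomial. By (\ref{eq:minima}), there is a matrix $\B D$ whose columns are $n$ independent vectors of $\Gamma^*$ of length at most $d^5$. Then $\B J=\B D^T\B T$ is a nonsingular integer matrix.

We build a circuit for the problem of Lemma~\ref{lem:lwe}, with $\B S,\B T,\B J$ hard-wired. It sets $\B M=\B{YJ}\bmod1$, which is uniform because $\B J$ is nonsingular. It forms $\B B$ by (\ref{eq:basis}) and computes $\B B_1=\rd(\B B)$. For $j\ge1$, it draws $\B t_j''\in[0,1)^n$ uniformly and puts
\begin{equation*}
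\B t_j'=\y_j-\B M\B t_j''\bmod1,\qquad\B t_j=(\B t_j',\B t_j'').
\end{equation*}
These vectors are uniform, and independent of each other and of $\B M$. The same relation holds for $\B t_0=\B0$. The circuit runs the sampler on $\B B_1$, obtains $j$ and $\z=(\z',\z'')\in\Z^m\times\Z^n$, and returns $(j,\w)$ with $\w=\B J\z''$.

Polynomial precision suffices for this computation. Every digit or rounding that is needed is taken from a random variable with density at most $2^{\mathrm{poly}(d)}$. With overwhelming probability, all of them are therefore determined by polynomially many digits of the data.

Suppose that the output $\x_1=\B B_1(\B t_j+\z)$ lies in $\cE^+_{\B U}$ and that $\norm{\boldsymbol\Delta}\le2^{-d/2}$. Then $\x_1=(\B I+\boldsymbol\Delta)\x$, where
\begin{equation*}
\begin{split}
\x&=\B{Sp}+\B T(\B t_j''+\z''),\\
\B p&=\B t_j'+\z'+\B M(\B t_j''+\z'')\equiv\y_j+\B Y\w\pmod1.
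\end{split}
\end{equation*}
The two terms of $\x$ are orthogonal, so $\norm{\B p}\le2\norm\x\le4R_d$ and $\B S^T\x=\B S^T\B{Sp}$. Using $\norm{\B S-\B U}\le2/d$ and $\norm{\B S^T\B S-\B I}\le4/d$, we get
\begin{equation}\label{eq:close}
\norm{\B U^T\x_1-\B p}\le11\norm\x/d=o(1).
\end{equation}
We check the three requirements of Lemma~\ref{lem:lwe}.
\begin{itemize}
\item By (\ref{eq:close}), $\bias(\y_j+\B Y\w)\ge3\beta-o(\beta)\ge2\beta$.
\item We have $\norm{\B T\z''}\le\norm\x+\norm{\B T\B t_j''}\le2d$ and $\norm{\B D}\le d^{11/2}$. Hence $\norm\w=\norm{\B D^T\B T\z''}\le d^7$.
\item If $(j,\w)=(0,\B0)$, then $\x=\B{Sp}$ and so $\norm{\B p}\ge\norm\x$. Now (\ref{eq:close}) gives $\norm{\B U^T\x_1}>0.9\norm{\x_1}$, contrary to $\x_1\in\cE^+_{\B U}$.
\end{itemize}
The circuit thus succeeds with non-negligible probability. This contradicts Lemma~\ref{lem:lwe} and proves (\ref{eq:two}).

\textit{Conclusion}: By (\ref{eq:one}), (\ref{eq:two}) and Markov's inequality, there is an outcome in which $\B B_1,\B B_2$ have the required form and both quantities are negligible. Since $\mu_{\B B_2}(\cE)\ge p_d$, this outcome satisfies
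\begin{equation*}
\mu_{\B B_2}(\cE_{\B U})-\mu_{\B B_1}(\cE^+_{\B U})\ge p_d-d^{-\omega(1)}.
\end{equation*}
As $\cE_{\B U}\subset\cE^+_{\B U}$, the distance bound follows. There is an inverse-polynomial margin between the conditions defining these two sets. So a polynomial-size circuit that holds an approximation of $\B U$, and reads $\x$ in floating point, can accept $\cE_{\B U}$ and reject the complement of $\cE^+_{\B U}$.
\end{IEEEproof}

\begin{corollary}\label{cor:any}
Suppose Assumption~\ref{as:lwe} holds, and fix $\delta,p\in(0,1)$. To each lattice $\Lambda$ that has a good rational basis, assign any distribution $P_\Lambda$ on $\Lambda$ with mass at least $p$ on $\{0<\norm\x\le(1-\delta)R_d\}$. Then no polynomial-time algorithm samples within total variation distance $p/4$ of $P_\Lambda$ from every good rational basis.
\end{corollary}
\begin{IEEEproof}
Such an algorithm is a sampler with $p_d=3p/4$. Its output distributions for two good bases of one lattice are within $p/2$, contradicting Theorem~\ref{thm:conv}.
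\end{IEEEproof}

\section{Discussion}\label{sec:disc}
Under LWE, Corollary~\ref{cor:ach} and Theorem~\ref{thm:conv} identify $R_d$ as the threshold for efficient sampling with vanishing dependence on the basis. The threshold is the same for nonzero lattice vectors, for random cosets and for worst-case cosets, since an algorithm for all cosets can be run on a random one. Across it, the best attainable worst-case distance between the outputs from two bases drops from $1-o(1)$ to $o(1)$. Some computational assumption is needed. Without a time bound, one could output a uniformly chosen shortest vector of the coset, which has length at most $\sqrt d/2$.

This answers the question raised by the setting of \cite{GK}. Corollary~\ref{cor:any} covers every density, including heavy-tailed ones and ones tailored to the lattice. For random cosets, Proposition~\ref{prop:avg} shows that the Gaussian is already optimal to leading order among all distributions.

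The converse also applies to basis re-randomization, which is used to delegate trapdoors in hierarchical identity-based encryption \cite{CHKP}. The first vector of the new basis is a nonzero lattice vector, and it is also a Gram--Schmidt vector. So, under LWE, a general-purpose polynomial-time procedure that hides its input basis cannot guarantee an output of Gram--Schmidt norm at most $(1-\delta)R_d$. Gaussian sampling \cite{CHKP,BLPRS} achieves $(\sqrt2+o(1))R_d$. The loss of order $\sqrt{d\ln d}$ in one such step is therefore necessary.

The results have three limits. First, the converse concerns samplers that work for all good bases. Our hard bases have very unequal Gram--Schmidt lengths, and samplers designed for NTRU or gadget lattices are not covered. Second, the distinguishing test knows the frame $\B U$. This rules out the basis independence on which the proof in \cite{GPV} relies, but it is not a key-recovery attack. Third, the results are asymptotic, and on worst-case cosets Algorithm~\ref{alg} is only shown to have polynomially small dependence on the basis. We do not know whether negligible dependence is possible on every coset at lengths between $R_d$ and $\sqrt2R_d$.

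\appendices
\section{Rounding Two Bases of One Lattice}
We prove Lemma~\ref{lem:round}. Let $\mathcal G=2^{-2d^2}\Z^{d\times d}$, and let $Q$ be the centered cube of side $2^{-2d^2}$ in $\R^{d\times d}$. Every $\B Z\in Q$ satisfies, in the Frobenius norm,
\begin{equation}\label{eq:small}
\norm{\B Z\B B^{-1}}_F\le d\,2^{-d^2},\qquad\norm{\B Z(\B B')^{-1}}_F\le d\,2^{-d^2}.
\end{equation}
Since $\boldsymbol\Delta=2^{-d}\B G'+\B Z\B B^{-1}$ for some $\B Z\in Q$, the first claim follows.

Write $\B B=\B B'\B V$ with $\B V$ unimodular. It suffices to show that $\rd(\B B)$ and $\rd(\B B')\B V$ are at negligible total variation distance. Right multiplication by $\B V$ preserves $\mathcal G$ and volume. So both $Q$ and $Q\B V$ tile space under translation by $\mathcal G$.

Let $\varphi$ be the density of $(\B I+2^{-d}\B G')\B B$. Let $\B Z$ and $\B Z'$ be independent and uniform on $Q$ and $Q\B V$ respectively. For $\B X\in\mathcal G$,
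\begin{equation*}
\begin{split}
\mathbb P\bigl(\rd(\B B)=\B X\bigr)&=\mathrm{vol}(Q)\,\E\,\varphi(\B X+\B Z),\\
\mathbb P\bigl(\rd(\B B')\B V=\B X\bigr)&=\mathrm{vol}(Q)\,\E\,\varphi(\B X+\B Z').
\end{split}
\end{equation*}
Compare each of these with $\mathrm{vol}(Q)\,\E\,\varphi(\B X+\B Z+\B Z')$ and sum over $\B X$. By the tiling property, the $\ell_1$ distance between the two distributions is at most
\begin{equation*}
\E\norm{\varphi-\varphi(\cdot+\B Z')}_1+\E\norm{\varphi-\varphi(\cdot+\B Z)}_1.
\end{equation*}
A shift by $\B Z$ corresponds to a shift of $\B G'$ by $2^d\B Z\B B^{-1}$. The $L^1$ distance between a standard Gaussian density and its translate is at most the length of the shift. Since $\B V\B B^{-1}=(\B B')^{-1}$, (\ref{eq:small}) bounds each term by $d\,2^{d-d^2}$, which is negligible.\hfill$\blacksquare$

\end{document}
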